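# Comparison of convex density models by their convergence rates

Claude

*Autonomous unpublished manuscript*

**Summary:** We compare two sampling models in which the density of the data depends linearly on an unknown member of a convex class. We prove that three statements are equivalent. (a) The Hellinger distances of the first model are bounded by a multiple of those of the second. (b) Every bounded real functional that is uniformly root-$n$ estimable in the first model is so in the second. (c) Every individual or uniform rate with $a_n=O(a_{2n})$ carries over from the first model to the second, on every subclass and for every bounded, possibly nonlinear, target in a separable $L_p$-space, $p<\infty$. No smoothness, compactness or bound on likelihood ratios is needed, but convexity cannot be dropped. For targets of polynomial metric entropy in any separable Banach space, such uniform rates carry over up to a power of $\log n$.

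*AMS subject classification:* Primary: 62G05, 62G20, 62B15

*Key words and phrases:* Comparison of experiments, deconvolution, Hellinger distance, individual rates, less noisy channels, minimax rates

## 1 Introduction

Let $\mathcal F$ be a convex class of densities. In a linear sampling model one observes i.i.d. data $X_1,\dots,X_n$ with density $p_f=\Phi_d(f)$, where $f\in\mathcal F$ is unknown and $\Phi_d$ is a known linear operator. Meister (2008) proved that individual and uniform rates coincide in such a model, for bounded continuous linear targets and under a Baire condition. His theorem does not require the rates to be known. Its key step is that a sample may be diluted with draws from a known density at the price of a constant factor.

This raises the question of which changes of the observation scheme preserve all convergence rates. We therefore consider a second linear model, with i.i.d. data $Y_1,\dots,Y_n$ of density $q_f=\Psi_d(f)$. We call the two models $P$ and $Q$. Their sample spaces may differ, and densities may refer to any fixed $\sigma$-finite measures.

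A *target* is a map $\Phi_t$ from a subclass $\mathcal G\subseteq\mathcal F$ to a separable Banach space $T$ such that $\|\Phi_t\|:=\sup_{f\in\mathcal G}\|\Phi_t(f)\|_T<\infty$. The subclass need not be convex, and the map need not be linear. An *$L_p$-target* is one for which $T=L_p(\nu)$, with $1\le p<\infty$ and $\nu$ $\sigma$-finite. This includes real and Hilbert-valued targets. For a possibly randomized estimator $\hat f_n$ and $k\ge1$ we put
$$R_k(\hat f_n,f)=E\|\hat f_n-\Phi_t(f)\|_T^k .$$
A sequence $a_n\downarrow0$ is an *individual rate* if, for suitable estimators, $\sup_n a_n^{-1}R_k(\hat f_n,f)$ is finite for every $f\in\mathcal G$. It is a *uniform rate* if this supremum is bounded on $\mathcal G$. We call it *regular* if $a_n=O(a_{2n})$. All polynomial and logarithmic rates are regular.

Write $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The following condition says that, up to a constant factor in the sample size, two given members of $\mathcal F$ are no harder to distinguish in $Q$ than in $P$.

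**Condition H**

*There is $\kappa\ge1$ such that $h^2(p_f,p_g)\le\kappa\,h^2(q_f,q_g)$ for all $f,g\in\mathcal F$.*

Our main result is that this two-point condition is necessary and sufficient for all regular rates of all $L_p$-targets to carry over from $P$ to $Q$.

The Hellinger metric was known to govern rates in two kinds of problems. For real linear functionals on convex classes, the rate is given by a modulus of continuity; see Donoho and Liu (1991) and Juditsky and Nemirovski (2009). For estimating the density under Hellinger or an equivalent loss, entropy gives the rate under additional assumptions; see Birgé (1986), Yang and Barron (1999) and Shrotriya and Neykov (2022). Neither description extends to nonlinear functionals. Already for quadratic ones, the lower bounds require mixtures of many product measures (Bickel and Ritov (1988)). We show that the Hellinger metric of the convex hull determines these rates as well, even if it is known only up to constants.

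The classical tool for moving results between models is randomization; see Blackwell (1953), Le Cam (1986) and, for large samples and two parameter values, Mu et al. (2021). It covers all bounded losses, but in nonparametric problems it typically needs smoothness (Nussbaum (1996), Brown and Zhang (1998)). We will see that Condition H may hold although no randomization of a $Q$-sample of any size resembles a $P$-sample.

We use instead the "less noisy" order of Körner and Marton (1977). Its $\chi^2$-characterization is due to Makur and Polyanskiy (2018), and its stability under products to Sutter and Renner (2014) and Polyanskiy and Wu (2017). Lemma 4.1(b) below is a version of these facts. Our starting point is that convexity turns Condition H into this order. To our knowledge, the resulting comparison of risk functions, the characterization by rates and the bound for general norms are new.

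Section 2 contains the results and two counterexamples. Section 3 gives applications, and Section 4 the proofs.

## 2 Main results

Except in Example 2.5, $\mathcal F$ is convex. The operators $\Phi_d$ and $\Psi_d$ are linear on its linear hull and map its members to densities.

**Theorem 2.1** *The following statements are equivalent.*

*(a) Condition H holds.*

*(b) Every real target on $\mathcal F$ that has the uniform rate $1/n$ for $k=2$ in model $P$ also has it in model $Q$.*

*(c) For every $\mathcal G\subseteq\mathcal F$, every $L_p$-target on $\mathcal G$ and every $k\ge1$, each regular individual rate in $P$ is an individual rate in $Q$, and each regular uniform rate in $P$ is a uniform rate in $Q$.*

Thus the functionals that can be estimated at the parametric rate determine all regular rates of all $L_p$-targets. The implication (a)$\Rightarrow$(c) rests on a finite-sample comparison of entire risk functions.

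**Theorem 2.2** *Assume Condition H and let $\Phi_t$ be an $L_p$-target. For all $n,N$ and every estimator $\hat f_n$ in model $P$, there is an estimator $\tilde f_N$ in model $Q$ such that*
$$R_p(\tilde f_N,f)\le c_p\Big(R_p(\hat f_n,f)+\|\Phi_t\|^p\,\Pr[\mathrm{Bin}(N,1/\kappa)<n]\Big)\qquad\text{for all }f\in\mathcal G. \tag{2.1}$$
*Here $c_2=1$, $c_1=6$, and $c_p=2$ for all other $p$. The probability is at most $e^{-n}$ if $N\ge4\kappa n$.*

Since (2.1) holds at every $f$, adaptation carries over too. If one estimator attains regular rates on a family of subclasses in $P$, then one estimator attains them all in $Q$. The same is true of the property that the risk is $o(a_n)$ at every $f$, for a regular $(a_n)_n$. This is the superefficiency studied by Brown et al. (1997).

For other norms our bound loses a factor that is logarithmic in the entropy. Let $r_n^P$ and $r_n^Q$ be the minimax risks over $\mathcal G$ for $k=1$. Let $H(\delta)$ be the logarithm of the least number of $\delta$-balls, centred in $\Phi_t(\mathcal G)$, that cover $\Phi_t(\mathcal G)$.

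**Theorem 2.3** *Assume Condition H. Let $\Phi_t$ be a target in any separable Banach space, with $\|\Phi_t\|\le1$.*

*(a) Let $\delta>0$, $s\ge2$ and $L\ge1$ satisfy $H(\delta)\le\delta^2e^L$. If $N\ge\lceil sL\rceil\lceil4\kappa n\rceil$, then*
$$r_N^Q\le9\delta+6\,\lceil L/\log s\rceil\,(r_n^P+e^{-n}).$$

*(b) Suppose that $H(\delta)=O(\delta^{-A})$ for some $A>0$, and that $r_n^P=O(a_n)$ with $(a_n)_n$ regular. Then $r_n^Q=O(a_n\log^Bn)$ for some $B$. If also $a_n=O(a_{n^2})$, then $r_n^Q=O(a_n)$.*

Under polynomial entropy, the exponents of polynomial rates and all logarithmic rates are therefore preserved in every such norm. We do not know whether the factor $\log^B n$ can be removed.

For linear targets, Condition H can be weakened. Following Meister (2008), we say that $\mathcal F$ satisfies *Condition A* if every countable cover of $\mathcal F$ by relatively $L_1$-closed subsets has a member with non-empty relative interior. Every $L_1$-closed class satisfies it. Meister's Theorem 2.2(a) states the following. If $\mathcal F$ is convex and satisfies Condition A, and if the observation operator and the bounded target are linear and $L_1$-continuous on $\mathcal F$, then every individual rate on $\mathcal F$ is a uniform rate.

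**Theorem 2.4** *Let all densities be Lebesgue densities, let $\mathcal F$ satisfy Condition A, and let $\Phi_d$ and $\Psi_d$ be $L_1$-continuous on $\mathcal F$. Assume one of the following.*

*(i) For each $f\in\mathcal F$ there is $\kappa(f)<\infty$ with $h^2(p_f,p_g)\le\kappa(f)h^2(q_f,q_g)$ for all $g\in\mathcal F$.*

*(ii) There are $f_0\in\mathcal F$ and $M<\infty$ with $p_f\le Mp_{f_0}$ for all $f\in\mathcal F$. Moreover, every continuous linear real target on $\mathcal F$ that has the individual rate $1/n$ for $k=2$ in $P$ also has it in $Q$.*

*Then, for every continuous linear $L_p$-target on $\mathcal F$ and every $k\ge1$, each regular individual rate in $P$ is a uniform rate in $Q$.*

**Example 2.5 (Convexity is needed)** Let $\mathcal F$ consist of the uniform densities $f_j$ on $[j,j+1)$, $j\ge0$. They are linearly independent, so their images may be prescribed freely. Let $p_{f_0}=f_0$, and $p_{f_j}=f_1$ for $j\ge1$. On $[0,1]$, let $q_{f_0}=1$, and $q_{f_j}(x)=1+\frac12\cos(2\pi jx)$ for $j\ge1$. Distinct $q_{f_j}$ have $h^2\ge1/48$, so Condition H holds.

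The linear target $\int_1^\infty f$ is known after one observation in $P$. In $Q$, the $\chi^2$-divergence of $J^{-1}\sum_{j=1}^Jq_{f_j}^{\otimes n}$ from $q_{f_0}^{\otimes n}$ equals $((9/8)^n-1)/J$, which tends to zero as $J\to\infty$. Hence no estimator in $Q$ is uniformly consistent.

**Example 2.6 (Randomization does not suffice)** Let $\mathcal F$ contain all densities on $[0,1]$ with $1/2\le f\le3/2$. Put $p_f=f$ and $q_f=(1+f)/2$, so that $Q$ is a dilution of $P$. Condition H holds with $\kappa=10$.

Divide $[0,1]$ into $J$ equal cells. In each cell let an independent fair coin choose the half on which $f=3/2$, and put $f=1/2$ on the other half. Consider the event that $n$ points lie in distinct cells and that at least $70\%$ of them lie in $\{f=3/2\}$. As $J\to\infty$, its probability for a $P$-sample tends to $\Pr[\mathrm{Bin}(n,3/4)\ge0.7n]$.

Given a $Q$-sample of size $N$ that occupies distinct cells, the coins are independent, and no half is the high one with probability above $5/8$. For any randomization of this sample, the event therefore has average probability at most $\Pr[\mathrm{Bin}(n,5/8)\ge0.7n]+N^2/J$. So the worst-case total variation error of every randomization tends to one as $n\to\infty$, however $N=N(n)$ is chosen.

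## 3 Applications and discussion

### 3.1 Standard density estimation

Fix a density $p_0$ and an isonormal Gaussian process $W$ on $L_2(p_0)$. In the white noise model of level $n$ one observes
$$\int u\,p_f+n^{-1/2}W(u),\qquad u\in L_2(p_0). \tag{3.1}$$

**Corollary 3.1** *Suppose that $c\,p_0\le p_f\le C\,p_0$ for all $f\in\mathcal G$, where $c,C>0$. For every $L_p$-target and every $k\ge1$, model $P$ and model (3.1) have the same regular individual rates and the same regular uniform rates.*

For $\Phi_d=\mathrm{Id}$ this compares density estimation with white noise in any dimension and without smoothness. Nussbaum (1996) obtains the stronger Le Cam equivalence, with a square-root drift, for Hölder exponents above $1/2$. Other comparisons of Poisson and Gaussian observations are given by Kunisky (2020), for second moments of likelihood ratios, and by Teh and Polyanskiy (2023), for scalar mixtures.

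### 3.2 Density deconvolution

Let $\mathcal F$ contain all densities on $\mathbb R$ with $c\le(1+x^2)f(x)\le C$, where $c,C>0$. Put $p_f=f*g_1$ and $q_f=f*g_2$ for known error densities $g_1,g_2$. Assume that $g_2$ has finite variance and that the Fourier transforms satisfy $g_1^{ft}=\mu\,g_2^{ft}$ for a bounded Lipschitz function $\mu$.

The inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$ shows that $(1+x^2)p_f$ is bounded away from zero and $(1+x^2)q_f$ is bounded above, uniformly on $\mathcal F$. For $w_i=(f-f')*g_i$, Parseval's identity gives
$$h^2(p_f,p_{f'})\lesssim\int(1+x^2)w_1^2\asymp\|\mu w_2^{ft}\|_{H^1}^2\lesssim\|w_2^{ft}\|_{H^1}^2\asymp\int(1+x^2)w_2^2\lesssim h^2(q_f,q_{f'}),$$
where $H^1$ is the Sobolev space. Hence Condition H holds.

For instance, Laplace errors and gamma errors of shape two, with arbitrary scales, satisfy the assumptions in both directions. They give the same regular rates for every $L_p$-target on every subclass of $\mathcal F$. For estimating derivatives over Hölder classes, such agreement is familiar from explicit calculation (Fan (1991)).

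### 3.3 Nonparametric regression

Let $\mathcal F$ contain all joint densities $f(x,y)$ of a covariate and a binary response whose regression function lies in $[c,1-c]$, where $c>0$. The design density is unknown and unrestricted, so likelihood ratios are unbounded. Put $p_f=f$. In model $Q$, let each response be flipped with a known probability $b<1/2$.

For $f,g\in\mathcal F$ and fixed $x$, put $S=\sum_y(f+g)$ and $D=\sum_y(f-g)^2$. Then
$$\sum_y(\sqrt f-\sqrt g)^2\le\frac D{cS},\qquad\sum_y(\sqrt{q_f}-\sqrt{q_g})^2\ge\frac{(1-2b)^2D}{2S}.$$
So Condition H holds with $\kappa=2c^{-1}(1-2b)^{-2}$. Such label noise changes no regular rate of any $L_p$-target, whatever further assumptions are placed on the design or on the regression function.

## 4 Proofs

For a linear model with densities $a_f$, and for $v$ with $f\pm v\in\mathcal F$, the Fisher information is $\mathcal I(f,v)=\int a_v^2/a_f$. It is finite because $|a_v|\le a_f$. We write $\mathsf A\preceq\mathsf B$ if the Fisher information of model $\mathsf A$ never exceeds that of model $\mathsf B$.

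Let $P^\circ$ be the linear model in which a $P$-observation is kept with probability $1/\kappa$ and is otherwise replaced by an erasure symbol. We write $I$ for mutual information and put $\mathrm{mmse}(U|Z)=E\,\mathrm{Var}(U|Z)$.

**Lemma 4.1** *(a) Condition H implies $P^\circ\preceq Q$.*

*(b) Let $\mathsf A\preceq\mathsf B$. Let $(U,\theta)$ take finitely many values, with $\theta\in\mathcal F$. Given $(U,\theta)$, let $Z_{\mathsf A}$ and $Z_{\mathsf B}$ be samples of the same size $N$ from the two models, with parameter $\theta$. Then $I(U;Z_{\mathsf A})\le I(U;Z_{\mathsf B})$. If $U$ is real, then also $\mathrm{mmse}(U|Z_{\mathsf B})\le\mathrm{mmse}(U|Z_{\mathsf A})$.*

**Proof of Lemma 4.1:** (a) By dominated convergence,
$$t^{-2}h^2(p_{f+tv},p_f)=\int\frac{p_v^2}{(\sqrt{p_{f+tv}}+\sqrt{p_f})^2}\longrightarrow\frac14\int\frac{p_v^2}{p_f}\qquad(t\to0),$$
and likewise for $Q$. Erasure divides the Fisher information by $\kappa$, and the claim follows.

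(b) First let $N=1$. In either model the observation $Z$ has marginal density $a_f$ with $f=E\theta$. Given $U=u$, it has density $a_{f_u}$ with $f_u=E(\theta|U=u)$. By convexity, $f$ and $f_u$ lie in $\mathcal F$.

For real $U$, put $v=E[(U-EU)\theta]$. For small $t>0$ we have $f\pm tv=E[(1\pm t(U-EU))\theta]\in\mathcal F$. Bayes' formula gives $E(U|Z)-EU=(a_v/a_f)(Z)$. Hence
$$\mathrm{mmse}(U|Z)=\mathrm{Var}\,U-t^{-2}\mathcal I(f,tv),$$
which proves the second claim.

Taylor's formula for $x\log x$ gives
$$I(U;Z)=\sum_u\Pr[U=u]\int_0^1(1-t)\int\frac{a_{f_u-f}^2}{a_{f+t(f_u-f)}}\,dt .$$
For $0<t<1$, the inner integral is a fixed multiple of a Fisher information at an interior point of a segment in $\mathcal F$. This proves the first claim.

For general $N$, replace the $\mathsf A$-observations by $\mathsf B$-observations one at a time. Conditionally on the other $N-1$ observations, $(U,\theta)$ still takes finitely many values, and the case $N=1$ applies. For mutual information we also use the chain rule. $\square$

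**Lemma 4.2** *Let $Z$ and $Z'$ be observations whose laws depend on $\theta\in\mathcal G$. Suppose that $\mathrm{mmse}(U|Z')\le\mathrm{mmse}(U|Z)$ for every finitely supported prior and every real function $U$ of $\theta$. Then, for every such prior, every $L_p$-target and $k=p$, the Bayes risk given $Z'$ is attained and is at most twice that given $Z$. For $p=2$ the factor two can be omitted.*

**Proof of Lemma 4.2:** First let the target $U$ be real. For $t$ outside its finite range, put $w_t=p|U-t|^{p-1}$ and
$$A_t=E(w_t1_{\{U>t\}}|Z),\qquad B_t=E(w_t1_{\{U<t\}}|Z).$$
Then
$$E(|s-U|^p\,|\,Z)=\int_s^\infty A_t\,dt+\int_{-\infty}^sB_t\,dt .$$
Such representations of a loss by threshold decisions are standard; see Ehm et al. (2016). Since $A_t$ is non-increasing and $B_t$ is non-decreasing, the minimum over $s$ is attained at their first crossing point. The Bayes risk is therefore $\int E\min(A_t,B_t)\,dt$.

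The quantity $E[A_tB_t/(A_t+B_t)]$ equals $Ew_t$ times $\mathrm{mmse}(1_{\{U>t\}}|Z)$, computed under the prior reweighted by $w_t/Ew_t$. It therefore does not increase when $Z$ is replaced by $Z'$. The claim now follows from
$$\frac{AB}{A+B}\le\min(A,B)\le\frac{2AB}{A+B}.$$
For $p=2$, the claim without the factor two is the hypothesis.

For $T=L_p(\nu)$, apply this to $U=\Phi_t(\theta)(z)$ for each $z$ and integrate over $z$. The crossing point is jointly measurable and lies between the least and the greatest of finitely many $L_p$-functions, so it defines a $T$-valued estimator. $\square$

The next lemma is a form of the minimax theorem.

**Lemma 4.3** *Consider a dominated experiment, a target, $k\ge1$ and a function $\rho:\mathcal G\to[0,\infty]$. Suppose that, for every finitely supported prior $\pi$, some estimator has average risk at most $\int\rho\,d\pi$. Then a single estimator has risk at most $3^k\rho(f)$ for all $f\in\mathcal G$. If $T$ is reflexive, the factor $3^k$ can be omitted.*

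**Proof of Lemma 4.3:** Discard all $f$ with $\rho(f)=\infty$, and let $\lambda$ be a dominating probability measure. An estimate of norm above $2\|\Phi_t\|$ may be replaced by zero without increasing the loss.

For reflexive $T$, let $\mathcal D$ be the set of estimators bounded by $2\|\Phi_t\|$. It is convex and weakly compact in $L_2(\lambda;T)$. Each $R_k(\cdot,f)$ is convex and norm-continuous on $\mathcal D$, hence weakly lower semicontinuous.

Fix $f_1,\dots,f_m\in\mathcal G$. The vectors in $\mathbb R^m$ that dominate the risk vector of some member of $\mathcal D$ form a closed convex set. This set contains $(\rho(f_i))_i$, since otherwise a separating hyperplane would give a prior that violates the hypothesis. So the closed sets $\{S\in\mathcal D:R_k(S,f)\le\rho(f)\}$ have the finite intersection property. By compactness they have a common element.

For general $T$, embed $T$ linearly and isometrically in $\ell_\infty$. Let $\mathcal D$ consist of all sequences of measurable functions bounded by $2\|\Phi_t\|$, with the product of the weak $L_2(\lambda)$-topologies. This set is convex and compact. The risk is convex and lower semicontinuous, as it is the supremum of the risks computed from finitely many coordinates. The same argument gives an $\ell_\infty$-valued $S$ with risk at most $\rho$.

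If $S\in T$, keep it. Otherwise replace it by the first member of a fixed dense sequence in $T$ that lies within $2\,\mathrm{dist}(S,T)$ of $S$. This rule is measurable and at most triples the error. $\square$

We also need the median device of Nemirovsky and Yudin (1983).

**Lemma 4.4** *Let $m=\lfloor k\rfloor+1$. From $2m-1$ independent copies of an estimator $\hat f$ one can select an estimator $\bar f$ with $R_k(\bar f,f)\le C_kR_1(\hat f,f)^k$ for all $f$, where $C_k$ depends only on $k$.*

**Proof of Lemma 4.4:** Around each copy take the smallest closed ball that contains $m$ copies, and select the copy with the least radius. Let $e$ be the $m$-th smallest of the $2m-1$ errors. The selected radius is at most $2e$, and the selected ball contains a copy with error at most $e$. So the error of $\bar f$ is at most $3e$. Markov's inequality gives $\Pr[e>t]\le(4R_1(\hat f,f)/t)^m$. Since $m>k$, integration finishes the proof. $\square$

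**Proof of Theorem 2.2:** Given $N$ observations from $P^\circ$, apply $\hat f_n$ to the first $n$ that are not erased, and return zero if there are fewer. The risk of this rule is at most the bracket in (2.1). Lemmas 4.1 and 4.2 bound every Bayes risk in $Q$, for a finitely supported prior, by twice the prior average of that bracket, or by the average itself if $p=2$. Lemma 4.3 now gives (2.1), because $L_p(\nu)$ is reflexive for $p>1$. For $N\ge4\kappa n$, Chernoff's inequality bounds the probability by $e^{-9n/8}$. $\square$

**Proof of Theorem 2.1:** (a)$\Rightarrow$(c). Apply Lemma 4.4 in $P$ with exponent $p$, then Theorem 2.2, and then Lemma 4.4 in $Q$ with exponent $k$. By Jensen's inequality, this yields an integer $K$, a constant $C$ and estimators in $Q$ such that
$$R_k(\tilde f_{Kn},f)\le C\big(R_k(\hat f_n,f)+\|\Phi_t\|^ke^{-nk/p}\big)\qquad\text{for all }n\text{ and all }f\in\mathcal G.$$
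A regular rate satisfies
$$a_n\le C'(N/n)^\gamma a_N\qquad(N\ge n) \tag{4.1}$$
for some $C',\gamma>0$. So neither the exponential term nor the factor $K$ affects it.

(c)$\Rightarrow$(b) holds because (b) is a special case.

(b)$\Rightarrow$(a). We first note that a real target $\phi$ with the uniform rate $1/n$ for $k=2$ in $Q$ satisfies
$$|\phi(f)-\phi(g)|\le C(\phi)\,h(q_f,q_g)\qquad\text{for all }f,g\in\mathcal F. \tag{4.2}$$
Indeed, put $\beta=h(q_f,q_g)$. If $\beta>1/2$, use the boundedness of $\phi$. If $n\beta^2\le1/4$, the two laws of the sample are within total variation distance $1/2$. The sum of the two risks is then at least $|\phi(f)-\phi(g)|^2/4$. Taking the largest such $n$, or letting $n\to\infty$ if $\beta=0$, gives (4.2).

Next we construct targets that detect the Hellinger distance in $P$. Fix $f,g$ with $p_f\ne p_g$. With the convention $0/0=0$, put
$$u=\frac{p_g-p_f}{p_g+p_f},\qquad\alpha^2=\int\frac{(p_g-p_f)^2}{p_g+p_f}.$$
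Then $|u|\le1$ and $h^2(p_f,p_g)\le\alpha^2\le2$. For a probability measure $\mu$, define
$$\varphi(\mu)=\alpha\,\frac{\mu u}{B(\mu)},\qquad B(\mu)=\alpha^2+\mu u^2+|\mu u|,$$
where $\mu u=\int u\,d\mu$. Clearly $|\varphi|\le\sqrt2$. We have $\int up_g=-\int up_f=\alpha^2/2$ and $\int u^2(p_f+p_g)=\alpha^2$. Hence
$$\varphi(p_g)-\varphi(p_f)\ge\tfrac25\alpha\ge\tfrac25h(p_f,p_g). \tag{4.3}$$

Let $\mu_n$ be the empirical measure of $n$ draws from $\mu$. Since $|\mu_nu|\le B(\mu_n)$,
$$|\varphi(\mu_n)-\varphi(\mu)|\le\frac{\alpha}{B(\mu)}\big(2|\mu_nu-\mu u|+|\mu_nu^2-\mu u^2|\big).$$
Both differences on the right have root mean square at most $(\mu u^2/n)^{1/2}$, and $B(\mu)\ge2\alpha(\mu u^2)^{1/2}$. Therefore, for every $\mu$ and $n$,
$$\big(E|\varphi(\mu_n)-\varphi(\mu)|^2\big)^{1/2}\le\tfrac32n^{-1/2}. \tag{4.4}$$

Now assume (b). By (4.2)–(4.4), $q_f=q_g$ implies $p_f=p_g$. If Condition H fails, there are thus pairs $(f_j,g_j)$ with $\beta_j=h(q_{f_j},q_{g_j})>0$ and $h(p_{f_j},p_{g_j})\ge j\beta_j$. Let $\varphi_j$ be the corresponding functionals. For $w\in\ell_1$, put
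$$\phi_w(f)=\sum_jw_j\varphi_j(p_f).$$
This target is bounded. By (4.4) and Minkowski's inequality, it has the uniform rate $1/n$ in $P$.

By (b) and (4.2), the continuous linear forms $w\mapsto(\phi_w(g_j)-\phi_w(f_j))/\beta_j$ are pointwise bounded on $\ell_1$. By (4.3), their norms are at least $2j/5$. This contradicts the uniform boundedness principle. $\square$

**Proof of Theorem 2.3:** (a) Call $\lceil4\kappa n\rceil$ observations a *block*, and fix $\rho>r_n^P+e^{-n}$. As in the proof of Theorem 2.2, some estimator based on one $P^\circ$-block has risk at most $\rho$ on $\mathcal G$. Fix a finitely supported prior $\pi$ and a $\delta$-net of $\Phi_t(\mathcal G)$ with $e^{H(\delta)}$ points.

A *state* is a triple $(\theta,Z,U)$ in which $\theta$ has law $\pi$, $Z$ consists of a fixed number of $Q$-blocks with parameter $\theta$, and $U$ takes its values in the net. The dependence of $U$ on $(\theta,Z)$ is arbitrary. With a state we associate
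$$J=I(U;\theta\,|\,Z),\qquad\varepsilon=E\|U-\Phi_t(\theta)\|_T .$$
Initially $Z$ is empty and $U$ is a net point nearest to $\Phi_t(\theta)$. Then $J\le H(\delta)$ and $\varepsilon\le\delta$.

We reduce $J$ until $U$ can almost be simulated from $Z$ alone. Given a state, draw a $Q$-block $Y$ and a $P^\circ$-block $X$ with parameter $\theta$, conditionally independent of $(Z,U)$ given $\theta$.

*Case 1: $I(U;Y|Z)\ge J/s$.* Append $Y$ to $Z$. This leaves $\varepsilon$ unchanged. Since $I(U;Y|\theta,Z)=0$, the chain rule gives
$$I(U;\theta|Z,Y)=J-I(U;Y|Z)\le(1-1/s)J .$$

*Case 2: $I(U;Y|Z)<J/s$.* Lemma 4.1, applied conditionally on $Z$, gives $I(U;X|Z)<J/s$. Draw $\theta'$ from the conditional law of $\theta$ given $(Z,X)$, conditionally independently of $(\theta,U)$. Then $(\theta',Z,X)$ has the same law as $(\theta,Z,X)$, so $(\theta',Z,U)$ is a state. By data processing,
$$I(U;\theta'|Z)\le I(U;X|Z)<J/s .$$
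The estimator based on $X$ is within mean distance $\rho$ of both $\Phi_t(\theta)$ and $\Phi_t(\theta')$. So $\varepsilon$ increases by at most $2\rho$.

Stop as soon as $J\le\delta^2$. Case 1 then has occurred at most $\lceil sL\rceil$ times, and Case 2 at most $\lceil L/\log s\rceil$ times. In particular, the final $Z$ contains at most $N$ observations.

Let $\tilde U$ be drawn from the conditional law of $U$ given $Z$, conditionally independently of $\theta$. By Pinsker's inequality, the laws of $(\theta,Z,U)$ and $(\theta,Z,\tilde U)$ are within total variation distance $\delta$. As the loss is at most $2$,
$$E\|\tilde U-\Phi_t(\theta)\|_T\le3\delta+2\rho\lceil L/\log s\rceil .$$
By Jensen's inequality, the estimator $E(U|Z)$ satisfies the same bound. Apply Lemma 4.3 and let $\rho$ decrease to $r_n^P+e^{-n}$.

Case 1 is an information decrement of the kind used by Montanari (2008). The alternation with a step that enlarges the radius is analogous to the ball-growing argument of Indyk (2001).

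(b) Take $\delta=n^{-\gamma}$, with $\gamma$ from (4.1). Then $\delta=O(a_n)$, and we may take $L\asymp\log n$. With $s=2$ and $n\asymp N/\log N$, part (a) and (4.1) give $r_N^Q=O(a_N\log^{1+\gamma}N)$. With $s=n=\lfloor N^{1/3}\rfloor$, part (a) gives $r_N^Q=O(a_n)$. Under the additional assumption, $a_n=O(a_{n^4})=O(a_N)$. $\square$

**Proof of Theorem 2.4:** We first find $f_1\in\mathcal F$ and $\eta\in(0,1)$ such that Condition H holds on the convex class $\mathcal F'=(1-\eta)f_1+\eta\mathcal F\subseteq\mathcal F$.

Under (i), consider for $m\in\mathbb N$ the set of all $f$ for which $\kappa(f)=m$ is admissible. These sets are relatively closed by continuity, and they cover $\mathcal F$. By Condition A, one of them contains a relatively open ball around some $f_1$. This ball contains $\mathcal F'$ for small $\eta$.

Under (ii), put $\phi_u(f)=\int up_f$ for $u\in L_2(p_{f_0})$. This linear target is bounded and continuous on $\mathcal F$, since
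$$|\phi_u(f)-\phi_u(g)|^2\le M\,\|u\|^2_{L_2(p_{f_0})}\,\|p_f-p_g\|_{L_1}.$$
The sample mean estimates it at the rate $1/n$ in $P$. By (ii) and Meister's theorem, it has the uniform rate $1/n$ in $Q$, so (4.2) applies to it. The uniform boundedness principle in $L_2(p_{f_0})$ yields
$$\int\frac{(p_f-p_g)^2}{p_{f_0}}\le C\,h^2(q_f,q_g)\qquad\text{for all }f,g\in\mathcal F .$$
Take $f_1=f_0$ and $\eta=1/2$. On $\mathcal F'$ we have $p_f\ge p_{f_0}/2$, so the left side is at least $2h^2(p_f,p_g)$ there.

Now let $(a_n)_n$ be a regular individual rate in $P$. By Meister's theorem it is a uniform rate on $\mathcal F$, hence on $\mathcal F'$. By Theorem 2.1, some estimator $\tilde f_n$ attains it uniformly on $\mathcal F'$ in $Q$.

We return to $\mathcal F$ by Meister's dilution. Independently and with probability $1-\eta$, replace each observation by a draw from $q_{f_1}$. The new sample has parameter $(1-\eta)f_1+\eta f\in\mathcal F'$. Computed from this sample, the estimator $\eta^{-1}\big(\tilde f_n-(1-\eta)\Phi_t(f_1)\big)$ has risk $O(a_n)$ uniformly on $\mathcal F$. $\square$

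**Proof of Corollary 3.1:** Fix a finitely supported prior on $\mathcal G$, and work on the convex hull of its support. There the functions $p_f/p_0$ span a subspace of $L_2(p_0)$ of finite dimension $m$. Let $z(f)\in\mathbb R^m$ be their coordinates in an orthonormal basis. The Fisher information of $P$ in the direction $v$ lies between $|z(v)|^2/C$ and $|z(v)|^2/c$.

For large $K$, let $Q_K$ be the linear model on $\{-1,1\}^m$ with probabilities
$$2^{-m}\big(1+K^{-1/2}\langle\sigma,z(f)\rangle\big),\qquad\sigma\in\{-1,1\}^m .$$
Its Fisher information is $(1+o(1))|z(v)|^2/K$, uniformly as $K\to\infty$. So, in the order $\preceq$, it lies between the two erased versions of $P$ that keep an observation with probability $c/(2K)$ and $2C/K$. We apply Lemma 4.1(b) to $Kn$ observations.

As $K\to\infty$, the numbers of retained $P$-observations converge in total variation to Poisson variables with means $cn/2$ and $2Cn$. Under the uniform law on $\{-1,1\}^m$, the log-likelihood ratios of the $Q_K$-sample converge jointly to $\sqrt n\langle\xi,z(f)\rangle-n|z(f)|^2/2$, where $\xi$ is standard normal. These are the log-likelihood ratios of (3.1) with respect to pure noise. For a finite parameter set this implies convergence of Bayes risks under bounded losses (Le Cam (1986)).

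Hence every mmse in (3.1) lies between those for $P$-samples of Poisson sizes with means $2Cn$ and $cn/2$. These means do not depend on the prior. Lemmas 4.2 and 4.3 therefore give the analogue of (2.1) in both directions. Poisson and fixed sample sizes can be exchanged at the cost of a constant factor in the size and an exponentially small term in the risk. Finally, $j$ independent copies of (3.1) are equivalent to one copy of level $jn$, so Lemma 4.4 applies. We conclude as in the proof of (a)$\Rightarrow$(c) in Theorem 2.1. $\square$
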